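# The Cost of Rejecting Uphill Steps: Tight Sample Complexity of Second-Order Stationarity for High-Dimensional Finite Sums with Exact Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a point with gradient norm at most $\epsilon$ and Hessian eigenvalues at least $-\epsilon$. The objective is an average of $n$ nonconvex functions that are bounded below and have Lipschitz values, gradients and Hessians. Adaptive cubic regularization tests each trial step with exact function values and rejects it if it goes uphill. The SANC method of Park, Jung and Pardalos moves even after a rejection, and its randomly signed negative curvature step may go uphill.

This paper shows that uphill moves are necessary for optimal sample complexity in high dimension. One sample returns the gradient and full Hessian of one component, and polynomially many exact function values are free. For $n\ge\epsilon^{-2}$, methods whose iterates never go uphill need $\widetilde\Theta(\epsilon^{-4})$ samples, against the known $\widetilde\Theta(\epsilon^{-3})$ for unrestricted methods. The lower bound covers randomized algorithms with arbitrary trial points, step lengths and outputs. It remains valid unless $\Omega(\epsilon^{-3})$ steps go uphill. For every $n$ and every permitted rise $h\ge0$ in the objective, we determine the complexity up to logarithmic factors and attain it with a variant of SANC.

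## 1 Introduction

We consider nonconvex finite-sum problems in which gradients and Hessians are estimated from mini-batches. When a Newton-type trial step fails its acceptance test, a method can (i) stay where it is, or (ii) move anyway.

Trust-region methods and adaptive cubic regularization (ARC) make the first choice, so their objective values never increase. Park, Jung and Pardalos [1] made the second choice in Stochastic Adaptive cubic regularization with Negative Curvature (SANC). They had two aims: to profit from unsuccessful iterations, and to keep the batch size from growing. Their experiments favor SANC, but their $O(\epsilon^{-3})$ iteration bound is the one already known for ARC.

Randomly signed steps have since given the optimal sample complexity $\widetilde O(\epsilon^{-3})$ [9]. This does not show that they are needed. A method with exact function values can try both signs of a negative curvature step and keep the better one. It can also try distant points and reuse old samples.

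We show that none of this replaces going uphill. Under the smoothness assumptions of [1], our contributions are as follows.

- We prove that, in sufficiently high dimension and with polynomially many exact function values, a method whose iterates never rise by more than $h$ needs on the order of
$$
N(\epsilon,n,h)=\epsilon^{-3}\left(1+\sqrt{\frac{\min\{n,\epsilon^{-2}\}}{1+h/\epsilon^{3}}}\right)\tag{1}
$$
samples of component gradients and Hessians.
- We prove that, in the same setting, occasional violations do not help. To beat (1) by more than a constant factor, a method must rise by more than $h$ on $\Omega(1/(h+\epsilon^3))$ separate occasions.
- We give a variant of SANC that attains (1) up to logarithmic factors, in every dimension and for every $h\ge0$.

The two aims of [1] are therefore linked. Over $\epsilon^{-3}$ iterations, an accept/reject method needs an average batch of order $\min\{\sqrt n,1/\epsilon\}$. A method that moves at unsuccessful iterations needs only a polylogarithmic one.

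## 2 Related Works

**Cubic regularized Newton method.** Nesterov and Polyak [2] proved the global rate of cubic regularization, and Cartis, Gould and Toint [3] introduced its adaptive form. Subsampled versions with an exact ratio test were studied by Kohler and Lucchi [4] and by Xu, Roosta and Mahoney [5]. These adaptive methods evaluate derivatives only at accepted points, so our lower bound applies to them.

**Negative curvature approaches.** The random sign in SANC comes from Liu et al. [6]. It was also used by Arjevani et al. [7] and by Li and Wright [8]. The closest work is that of Chen et al. [9]. With reusable samples, they prove the unrestricted complexity $\widetilde\Theta(\epsilon^{-3}+\gamma^{-3})$ for gradient tolerance $\epsilon$ and curvature tolerance $\gamma$. Their upper bound combines multiscale estimators with separate accounting for drift and martingale motion, which they trace to earlier work of Wu et al. Our upper bound uses these ideas and adds an acceptance test that controls the rise of the objective.

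**Nonmonotone methods and lower bounds.** Nonmonotone acceptance rules go back to Grippo, Lampariello and Lucidi [10], and [11, 12] give upper bounds on their complexity. The lower bounds in [7, 9, 13] do not distinguish monotone from nonmonotone algorithms. We use the hidden chains of Carmon et al. [13]. We also hide directions in spiked Wigner matrices, as Simchowitz, El Alaoui and Recht [14] did for eigenvector computation. The new ingredient is a *ratchet*, a small perturbation that makes the objective look concave along its slope to any method that only descends.

## 3 Formulation of Stochastic Cubic Regularization with an Uphill Allowance

### 3.1 Problem statement

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. An algorithm may be randomized and may make three kinds of queries, for any $x$ and $i$:

- an *exact value query* returns $f(x)$;
- a *component value query* returns $f_i(x)$;
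- a *derivative query* returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)$.

Queries of the last two kinds are called *samples*. The output may be any point.

The *iterates* are the distinct points of the derivative queries, listed in order of first use. A trial point at which only values are requested is not an iterate. Returning to an earlier iterate, as variance reduction does, creates no new one.

Norms are Euclidean or operator norms, and $\widetilde O,\widetilde\Theta$ hide powers of $\log(d/\epsilon)$. For $0<\epsilon<1$ and $h\ge0$, put
$$b=\min\{n,\epsilon^{-2}\},\qquad H=1+h/\epsilon^3 .$$

### 3.2 Algorithm

Set $\ell=\epsilon/2$, $t_{\max}=\lceil2000\epsilon^{-3}\rceil$, $\Lambda=\log(400(d+1)t_{\max})$ and
$$
\bar\rho=\min\Big\{\frac\epsilon8,\ \max\Big\{\frac{\epsilon^2}{10},\sqrt{\frac{\epsilon h}{3\Lambda}}\Big\}\Big\}.
$$

> **Algorithm 1** (SANC with uphill allowance $h$). Start at $x_0=0$. For $t=0,\dots,t_{\max}-1$:
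>
> 1. Compute estimators $g_t,B_t$ of $\nabla f(x_t),\nabla^2f(x_t)$ as in Section 3.3.
> 2. Find a unit vector $v_t$ with $v_t^TB_tv_t\le\lambda_{\min}(B_t)+\epsilon/8$. If $\|g_t\|\le\epsilon/2$ and $v_t^TB_tv_t\ge-3\epsilon/4$, return $x_t$.
> 3. Put $d_t=-\ell g_t/\|g_t\|$ if $\|g_t\|>\epsilon/2$, and $d_t=\ell v_t$ otherwise. Let $s_t$ be any further trial step, such as the cubic regularized Newton step.
> 4. *Successful iteration.* If some $s\in\{s_t,d_t,-d_t\}$ satisfies $f(x_t)-f(x_t+s)\ge\bar\rho\max\{\|s\|,\ell\}$, set $x_{t+1}=x_t+s$.
> 5. *Unsuccessful iteration.* Otherwise set $x_{t+1}=x_t\pm d_t$ with an independent uniform sign.

The algorithm aborts if it would exceed the sample bound of Theorem 1. The guarantee does not depend on the choice of $s_t$.

### 3.3 Finding the gradient and Hessian estimators

Let $J=\max\{1,\lceil\log_4b\rceil\}$. We keep anchors $\bar x_0,\dots,\bar x_J$ and matrices $A_0,\dots,A_J$. For $k<J$, the matrix $A_k$ estimates $\nabla^2f(\bar x_k)-\nabla^2f(\bar x_{k+1})$. The matrix $A_J$ estimates $\nabla^2f(\bar x_J)$.

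The *level* of iteration $0$ is $J$. The level of iteration $t\ge1$ is the largest $k\ge1$ with $\|x_t-\bar x_k\|>2^k\epsilon$, or $0$ if there is none.

At level $k$, move $\bar x_0,\dots,\bar x_k$ to $x_t$ and set $A_0,\dots,A_{k-1}$ to zero. Recompute $A_k$ as an average over $\lceil C4^kJ^2\Lambda\rceil$ independent uniform indices, where $C$ is a large absolute constant. If $k=J$ and $n\le4^J$, use the full sum instead. Then put $B_t=\sum_kA_k$. The estimator $g_t$ is built from gradients in the same way.

## 4 Theoretical Analysis

### 4.1 Definitions and assumptions

**Definition 1 (Second-Order Stationary Point).** A point $x$ is an $\epsilon$-SOSP if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon$.

**Definition 2 (Climb).** A pair of iterate indices $t<t'$ is an *$h$-climb* if $f(x_{t'})>f(x_t)+h$. Climbs $(t_1,t_1'),(t_2,t_2'),\dots$ are *disjoint* if $t_1<t_1'<t_2<t_2'<\cdots$.

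We use the first two assumptions of [1], with their constants set to one.

**Assumption 1 (Lower Bound).** For all $i$ and $x$, $f_i(x)\ge f(0)-1$.

**Assumption 2 (Lipschitz Continuity).** For all $i$, the maps $f_i$, $\nabla f_i$ and $\nabla^2f_i$ are $1$-Lipschitz.

### 4.2 Gradient and Hessian sampling bound

**Theorem 1 (Sampling Bound).** *Let Assumptions 1 and 2 hold, and let $0<\epsilon<1$ and $h\ge0$. Algorithm 1 uses $O(\Lambda^4N(\epsilon,n,h))$ samples and $O(\epsilon^{-3})$ exact values. With probability at least $9/10$, it returns an $\epsilon$-SOSP and makes no $h$-climb.*

### 4.3 Worst-case lower bound for achieving approximate second-order optimality

We first build an unscaled instance. Fix a small absolute constant $\delta>0$, and put $\eta=\delta^2$ and $\kappa=\delta^5$. Then fix a large constant $M_0$, depending on $\delta$. The parameters are $M\ge M_0$, integers $T\ge1$ and $1\le b_0\le n$, and $R\ge M_0M\sqrt{TM}$. Put
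$$T'=\lfloor TM/M_0\rfloor,\qquad\lambda=1/(12M).$$

**Hidden vectors.** Each hidden vector has norm in $[1,2]$ and occupies its own block of $D$ variables. Its *coordinate* at $x$ is its inner product with that block of $x$. Any remaining variables enter only through $\|x\|$. There are three families:

- *track* vectors $u_j$, with blocks $x^{(j)}$ and coordinates $q_j$, for $1\le j\le T$;
- *counter* vectors, with coordinates $z_l$, for $1\le l\le T'$;
- *key* vectors, with coordinates $y_{l,s,k}$, where $1\le l\le T'$, $s$ is a power of two in $[1/8,R]$, and $k$ is an integer with $|k|\le9R^2/\delta$.

**Scalar functions.** Fix a smooth nondecreasing $\theta$ that vanishes exactly on $(-\infty,0]$ and satisfies $\theta(v)+\theta(1-v)=1$. Put
$$
p(v)=\theta(v)\theta(3-v),\qquad w(v)=v^2\theta(3-|v|),\qquad a(v)=(3-v)_+^4\,\theta(v+3).
$$
Let $\beta$ and $\phi_L$, for $L\in\{M,M_0\}$, be the even functions that vanish at $0$ and satisfy, for $v\ge0$,
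$$
\beta'(v)=\theta(v-1)\theta(3-v),\qquad \phi_L'(v)=\theta(4-v/L)\int_0^vp(v'-1)\,dv' .
$$
For a sequence $v=(v_1,v_2,\dots)$, define the gate
$$
G_j(v)=\theta\Big(1-\sum_{i<j}\theta(6-2|v_i|)\Big)\,\theta(5-2|v_j|).
$$

**The slopes.** With $\chi=\theta(2-\|x\|^2/R^2)$, define
$$
P=\lambda R\big(\sqrt{R^2+\|x\|^2}-R\big),\qquad
\Phi=\sum_j\phi_M(q_j)+\sum_l\phi_{M_0}(z_l),\qquad F=P-\chi\Phi .
$$

**The locks.** Let $W_{ij}$ be symmetric $D\times D$ matrices with $\sum_iW_{ij}=0$ for each $j$. Put
$$
\Psi_j=G_j(q/M)\,\theta(101-\|x^{(j)}\|/M),\qquad
\mathcal L=\sum_j\Psi_jw(q_j),\qquad
\mathcal N_i=\sum_j\Psi_j\,x^{(j)T}W_{ij}x^{(j)} .
$$

**The ratchet.** Put $\Gamma_l=G_l(z)$ and
$$
\tau_{s,k}=-\frac{F}{\delta s}-k,\qquad
\omega_s=\theta\Big(\frac{2\|\nabla F\|^2}{s^2}-1\Big)\theta\Big(5-\frac{\|\nabla F\|^2}{s^2}\Big),
$$
$$
K(\tau,y,z)=a(\tau)\beta(y)+\delta\,p(\tau)w(y)+\delta\,p(\tau+4)\,\theta(2|y|-1)\,w(z),
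$$
$$
\mathcal R=\sum_{l,s,k}\Gamma_l\,\omega_s\,K(\tau_{s,k},y_{l,s,k},z_l).
$$

**The instance.** The components and their average are
$$
\hat f_i=F-\chi\big(\eta\mathcal L+\kappa\mathcal R+\sqrt{b_0}\,\mathcal N_i\big),\qquad
\hat f=F-\chi(\eta\mathcal L+\kappa\mathcal R).\tag{2}
$$

The function $F$ has $T$ long slopes. At the foot of each one, $\mathcal L$ gives negative curvature along the next track vector. The noise $\mathcal N_i$ hides that vector for about $b_0$ samples.

The ratchet prevents a method from stopping partway down a slope. Each $\tau_{s,k}$ is a clock that advances as $F$ decreases. The Hessian reveals the corresponding key only when $0<\tau_{s,k}<3$. Once the key coordinate is large, the term $a\beta$ makes $\hat f$ concave along $\nabla F$. This concavity fails only for $-3<\tau_{s,k}<-2$, which is uphill from every point where the key can be seen. A method that climbs there sees the next counter vector, and following it activates a fresh set of keys.

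**Lemma 2 (Smoothness).** *We have $|\hat f-F|\le\delta/32$. If all $\|W_{ij}\|\le3$, then for an absolute constant $C_0\ge1$,*
$$
\hat f(0)-\inf\hat f_i\le C_0(TM+\sqrt{b_0}M^2),\qquad\|\nabla\hat f_i\|\le2\lambda R+C_0\sqrt{b_0}M,
$$
$$
\|\nabla^2\hat f_i\|\le C_0\sqrt{b_0},\qquad\|\nabla^3\hat f_i\|\le C_0(1+\sqrt{b_0}/M).
$$

**Lemma 3 (Negative Curvature Until a Chain Ends).** *If $\|x\|\ge R$, then $\|\nabla\hat f(x)\|\ge\lambda R/2$. If $\|x\|<R$, $|q_T|<1/2$ and $|z_{T'}|<1/2$, then $\lambda_{\min}(\nabla^2\hat f(x))\le-\delta^7$.*

**Lemma 4 (Samples or Climbs).** *Let $Q\ge1$ and $D\ge C_1(QR^7+\log n)$, for a large absolute constant $C_1$. There is a distribution of the hidden vectors and matrices under which all $\|W_{ij}\|\le3$ with probability at least $1/2$. Under this distribution, any algorithm making at most $Q$ queries satisfies both of the following with probability at least $39/40$.*

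1. *If its output has $\|x\|<R$ and $|q_T|\ge1/2$, it has used at least $b_0T/2$ samples.*
2. *If its output has $\|x\|<R$ and $|z_{T'}|\ge1/2$, its iterates contain $T'$ disjoint $(\delta/16)$-climbs of $\hat f$.*

Rescaling (2) gives the main theorem.

**Theorem 5 (Worst-Case Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c$, $h\ge0$, $n,Q\ge1$ and $d\ge Q\epsilon^{-C}\log(2n)$. Consider a randomized algorithm that makes at most $Q$ queries in total.*

*(a) Suppose it uses at most $c\,\epsilon^{-3}\sqrt{b/H}$ samples. Then on some instance satisfying Assumptions 1 and 2, with probability at least $9/10$, either its output is not an $\epsilon$-SOSP or its iterates contain at least $c/(h+\epsilon^3)$ disjoint $(h+\epsilon^3)$-climbs.*

*(b) Suppose it uses at most $c\,\epsilon^{-3}$ samples. Then on some such instance, with probability at least $9/10$, its output is not an $\epsilon$-SOSP.*

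The rate in (b) is known [7, 9]. We include it because it follows from the same construction. Theorems 1 and 5 together give the following.

**Corollary 6 (Tight Complexity).** *Let $\epsilon$, $Q$ and $d$ be as in Theorem 5, with $Q$ at least the query count of Theorem 1. Among algorithms making at most $Q$ queries, the number of samples needed to find an $\epsilon$-SOSP without an $h$-climb, with probability $9/10$ under Assumptions 1 and 2, is $\widetilde\Theta(N(\epsilon,n,h))$.*

If $\log n$ is polynomial in $1/\epsilon$, both $Q$ and $d$ can be taken polynomial in $1/\epsilon$.

**Remark 1.** For $n\ge\epsilon^{-2}$, the complexity is $\widetilde\Theta(\epsilon^{-4})$ when $h\le\epsilon^3$. It is $\widetilde\Theta(\epsilon^{-5/2}h^{-1/2})$ when $\epsilon^3\le h\le\epsilon$, and $\widetilde\Theta(\epsilon^{-3})$ when $h\ge\epsilon$. The optimal rate thus requires climbs about $\epsilon^{-2}$ times the guaranteed expected decrease of one iteration.

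**Remark 2.** With $h=0$, part (a) shows that beating $\epsilon^{-3}\sqrt b$ requires $\Omega(\epsilon^{-3})$ uphill steps. Their total ascent is at least $c$, a constant fraction of the permitted initial gap. Rare false acceptances therefore do not improve the order of the complexity. Neither does a nonmonotone rule whose tolerances sum to less than $c$.

**Remark 3.** Theorem 5 holds even if the gradient tolerance is relaxed to any number below $1/8$. It also holds for methods limited to Hessian-vector products, but Theorem 1 counts full component Hessians. Theorem 1 concerns Algorithm 1, and we claim no such bound for the original SANC.

All proofs are in the appendix.

## 5 Conclusion

For smooth finite sums in high dimension, refusing to go uphill multiplies the sample cost of an $\epsilon$-SOSP by $\min\{\sqrt n,1/\epsilon\}$, up to logarithms. Exact ratio tests, long steps and sample reuse do not remove this factor. Randomly signed steps at unsuccessful iterations do remove it, and (1) gives the cost for every intermediate allowance. We have not determined the tight cost of descent when the gradient tolerance is much smaller than the curvature tolerance, or in low dimension.

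## A Appendix

### A.1 Gradient and Hessian sampling bound

**Proof of Theorem 1.** We analyze the algorithm without its sample cap and account for the cap at the end.

*Accuracy.* We use the matrix Hoeffding inequality [15, Theorem 1.3]. If $X_1,\dots,X_m$ are independent centered symmetric $d\times d$ matrices with $\|X_i\|\le V$, then
$$\Pr\Big[\Big\|\frac1m\sum_i X_i\Big\|\ge v\Big]\le2d\,e^{-mv^2/(8V^2)}.$$
By symmetric dilation, it also applies to vectors, with $d+1$ in place of $d$.

Each term averaged at level $k$ has norm at most $2^{k+1}\epsilon$. For $k<J$, this follows from $\|x_t-\bar x_{k+1}\|\le2^{k+1}\epsilon$. For $k=J$, we sample only when $4^J\ge\epsilon^{-2}$, and the terms have norm at most $1$.

Hence, with probability at least $99/100$, every average computed has error at most $\epsilon/(8(J+1))$. Then $g_t$ and $B_t$ have errors at most $\epsilon/8$, and we call them *accurate*. A point returned with accurate estimators is an $\epsilon$-SOSP.

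Let $t^*$ be the first iteration that returns or has inaccurate estimators, with $t^*=t_{\max}$ if there is none.

*Decrease.* Let $t<t^*$. If $\|g_t\|>\epsilon/2$, then
$$f(x_t+d_t)-f(x_t)\le-3\epsilon\ell/8+\ell^2/2=-\epsilon\ell/8,$$
so the iteration is successful.

At an unsuccessful iteration we therefore have $v_t^T\nabla^2f(x_t)v_t\le-5\epsilon/8$. The increments $X_\pm=f(x_t\pm d_t)-f(x_t)$ satisfy
$$
\tfrac12(X_++X_-)\le-\tfrac5{16}\epsilon\ell^2+\tfrac16\ell^3\le-\tfrac15\epsilon\ell^2=-\epsilon^3/20.\tag{3}
$$
A successful iteration decreases $f$ by at least $\bar\rho\ell\ge\epsilon^3/20$.

Let $S$ be the total length of the successful steps before $t^*$, and let $U$ be the number of unsuccessful ones. Summing expected decreases and using Assumption 1 gives
$$
\mathbb Et^*\le20\epsilon^{-3},\qquad\mathbb ES\le1/\bar\rho,\qquad\ell^2\,\mathbb EU\le5/\epsilon.\tag{4}
$$
In particular, $\Pr[t^*=t_{\max}]\le1/100$.

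*Climbs.* At an unsuccessful iteration, both $X_\pm$ exceed $-\bar\rho\ell$. If $\bar\rho=\epsilon^2/10$, this contradicts (3), so $f$ decreases at every step before $t^*$.

Otherwise, $\bar\rho^2\le\epsilon h/(3\Lambda)$, and (3) gives $|X_\pm|\le\bar\rho\ell$. Put $\vartheta=2\epsilon/(5\bar\rho^2)$, so that $\vartheta h\ge\Lambda$. By Hoeffding's lemma,
$$\tfrac12(e^{\vartheta X_+}+e^{\vartheta X_-})\le\exp(-\vartheta\epsilon\ell^2/5+\vartheta^2\bar\rho^2\ell^2/2)=1.$$
Thus $\exp(\vartheta f(x_{t\wedge t^*}))$ is a supermartingale. Apply the maximal inequality from each starting time. An $h$-climb occurs by time $t^*$ with probability at most $t_{\max}e^{-\vartheta h}\le1/100$.

*Samples.* For $k\ge1$, let $N_k$ count the iterations $1\le t\le t^*$ of level $k$. The times at which $\bar x_k$ moves are stopping times, and they divide $[0,t^*]$ into intervals $I$. Let $Z_I$ be the sum of the unsuccessful steps in $I$. Orthogonality of martingale increments gives $\mathbb E\sum_I\|Z_I\|^2=\ell^2\,\mathbb EU$.

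Each iteration counted by $N_k$ ends an interval with displacement greater than $2^k\epsilon$. In that interval, either the successful steps have total length at least $2^{k-1}\epsilon$, or $\|Z_I\|\ge2^{k-1}\epsilon$. By (4),
$$4^k\,\mathbb EN_k\le\frac{2^{k+1}}{\bar\rho\epsilon}+\frac{20}{\epsilon^3}.$$
An iteration of level $k$ costs $O(4^kJ^2\Lambda)$ samples, and $2^J\le2\sqrt b$. Including level $0$ and the first iteration, the expected cost through $t^*$ is
$$O\Big(J^2\Lambda\Big(J\epsilon^{-3}+\frac{\sqrt b}{\bar\rho\epsilon}\Big)\Big).$$
Now $J=O(\Lambda)$, $\sqrt b\le1/\epsilon$, and $1/\bar\rho=O(\epsilon^{-1}+\epsilon^{-2}\sqrt{\Lambda/H})$. The expected cost is therefore $O(\Lambda^4N(\epsilon,n,h))$.

Set the cap at $100$ times this bound and apply Markov's inequality. The four failure probabilities sum to at most $4/100$. Each iteration uses at most four exact values. ∎

### A.2 Properties of the hard instance

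In this subsection, constants in $O(\cdot)$ depend on neither $\delta$ nor $M_0$. We write $\partial_e$ for the derivative along a unit vector $e$. The following facts come directly from the definitions.

- $\phi_L=0$ on $[-1,1]$, $0\le\phi_L\le8L$, and $|\phi_L'|\le2$. Also $|\phi_L'|\ge1/2$ for $2\le|v|\le3L$.
- $\phi_L''\ge0$ for $|v|\le3L$, $\phi_L''=1$ for $2\le|v|\le3$, and $\phi_L''\ge-O(1/L)$ everywhere. For $|v|\le2$, we have $|\phi_L'|\le\phi_L''\le1$.
- $w(v)=v^2$ for $|v|\le2$, and $w=0$ for $|v|\ge3$.
- $0\le\beta\le1$, $\beta=0$ on $[-1,1]$, $\beta''\ge0$ on $[-2,2]$, and $\beta\ge1/2$ for $|v|\ge2$.
- $a\ge0$, $a''\ge0$ outside $(-3,-2)$, and $a''\ge12$ on $[1,2]$.
- $p=1$ on $[1,2]$, and $p=0$ outside $(0,3)$.
- $G_j(v)\ne0$ implies $|v_j|<5/2<|v_i|$ for all $i<j$, so at most one gate is nonzero. If $|v_j|\le2$ and $|v_i|\ge3$ for all $i<j$, then $G_j(v)=1$.

Each of $\chi,\Psi_j,\Gamma_l,\omega_s,p$ is a product of factors of the form $\theta(\cdot)$. Wherever one of them vanishes, so do all its derivatives.

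**Proof of Lemma 2.** Distinct hidden vectors occupy distinct blocks. Hence $0\le\Phi\le16TM$, $\|\nabla\Phi\|=O(\sqrt{TM})$, and the derivatives of $\Phi$ of orders two to four are $O(1)$. Also $\|\nabla^k\chi\|=O(R^{-k})$ for $k\le4$.

We have $\nabla P=\lambda x/\sqrt{1+\|x\|^2/R^2}$ and $0\preceq\nabla^2P\preceq\lambda I$. The third and fourth derivatives of $P$ are $O(\lambda)$. Since $R^2\ge TM$,
$$
\|\nabla(\chi\Phi)\|=O(\sqrt{TM}),\qquad\|\nabla^kF\|=O(1)\quad(2\le k\le4).\tag{5}
$$

Next consider the gates. The function $\zeta(v)=\theta(6-2|v|)$ is nonnegative, so $\zeta'^2\le2\|\zeta''\|_\infty\zeta$. Wherever $\sum_{i<j}\zeta(v_i)\le1$, this sum therefore has gradient $O(1)$. Its higher derivatives are diagonal and $O(1)$. Thus $\|\nabla^k\Gamma_l\|=O(1)$ and $\|\nabla^k\Psi_j\|=O(M^{-k})$ for $k\le3$.

At most one $\Psi_j$ is nonzero, and $\|x^{(j)}\|\le101M$ where it is. For $0\le k\le3$, and assuming $\|W_{ij}\|\le3$ in the second bound,
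$$\|\nabla^k\mathcal L\|=O(1),\qquad\|\nabla^k\mathcal N_i\|=O(M^{2-k}).$$

Finally consider the ratchet. At any point, at most one $l$, two values of $s$, and eight values of $k$ for each $s$ contribute to $\mathcal R$. Where $\omega_s\ne0$, we have $\|\nabla F\|\le\sqrt5\,s$. By (5) and $s\ge1/8$, the first three derivatives of $\omega_s$ are $O(1)$ there, and those of $\tau_{s,k}$ are $O(1/\delta)$. Hence
$$
\|\nabla^k\mathcal R\|=O(\delta^{-k})\qquad(0\le k\le3).\tag{6}
$$

It follows that $\chi(\eta\mathcal L+\kappa\mathcal R)$ and its first three derivatives are $O(\delta^2)$. For small $\delta$, this gives $|\hat f-F|\le\delta/32$. Since $\lambda R\ge M_0\sqrt{TM}/12$, for large $M_0$ we obtain
$$\|\nabla\hat f-\nabla P\|\le\lambda R/5.\tag{7}$$
The remaining claims follow by adding these bounds, with $P\ge0$, $F(0)=0$ and $\|\nabla P\|\le\lambda R$. ∎

**Proof of Lemma 3.** If $\|x\|\ge R$, then $\|\nabla P\|\ge\lambda R/\sqrt2$, and (7) proves the claim.

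Now let $\|x\|<R$, so that $\chi=1$ near $x$. In each case below we find a unit vector $e$ with $\partial_e^2\hat f\le-\kappa\delta^2=-\delta^7$. The *direction* of a hidden vector $u$ is $u/\|u\|$, placed in its block.

*Case 1: some $|q_j|$ or $|z_l|$ lies in $[2,3]$.* Take the direction of that vector. Then $\partial_e^2F\le\lambda-1$, and the other terms contribute $O(\delta^2)$.

From now on, assume that Case 1 fails.

*Case 2: $\|\nabla F\|<1/8$.* Let $j$ be the first index with $|q_j|<3M$. If $|q_j|\ge2$, then
$$|\langle\nabla F,u_j\rangle|\ge\tfrac12-3M\lambda=\tfrac14,$$
which contradicts $\|\nabla F\|<1/8$. If $\|x^{(j)}\|\ge100M$, then block $j$ of $\nabla F$ has norm at least $100/(12\sqrt2)-4>1$, again a contradiction.

So $|q_j|<2$ and $\|x^{(j)}\|<100M$. Along the direction $e$ of $u_j$, we have $\Psi_j=1$ near $x$. By (6),
$$\partial_e^2\hat f\le\lambda-2\eta+O(\kappa\delta^{-2})\le-\eta.$$

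In the remaining cases, $\|\nabla F\|\ge1/8$. Let $l$ be the first index with $|z_l|<3$. Since Case 1 fails, $|z_l|<2$, and near $x$ we have $\Gamma_l=1$ while the other counter gates vanish. Call a pair $(s,k)$ *behind* if
$$\omega_s\ge\delta,\qquad-3\le\tau_{s,k}\le-2,\qquad|y_{l,s,k}|\ge1 .$$

Cases 3 and 4 need one estimate. Let $e$ be the direction of counter $l$, or of a key whose coordinate has absolute value at most $2$. Put $\varrho=\phi_{M_0}''(z_l)$ for the counter and $\varrho=0$ for a key.

We have $|\langle e,x\rangle|\le2$ and $|\phi_{M_0}'(z_l)|\le\phi_{M_0}''(z_l)$. So both $|\partial_eF|$ and $\|\nabla^2F\,e\|$ are $O(\varrho+1/M)$. Moreover, $\nabla^3F[e,e]$ is an $O(1)$ multiple of $e$ plus a vector of norm $O(1/M)$. Use these facts in
$$
\partial_e\|\nabla F\|^2=2\langle\nabla F,\nabla^2F\,e\rangle,\qquad
\partial_e^2\|\nabla F\|^2=2\|\nabla^2F\,e\|^2+2\langle\nabla F,\nabla^3F[e,e]\rangle .
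$$
They show that the first two derivatives of each $\omega_s$ along $e$ are $O(\varrho+1/M)$. Those of each $\tau_{s,k}$ are $O((\varrho+1/M)/\delta)$.

Let $E$ be the value of $\partial_e^2\mathcal R$ computed with all $\omega_s$ and $\tau_{s,k}$ held fixed. Since $\mathcal L$ is constant along $e$,
$$
\partial_e^2\hat f\le\lambda-\varrho-\kappa E+O\big(\kappa\delta^{-2}(\varrho+1/M)\big)\le-\kappa E+O(1/M).\tag{8}
$$

*Case 3: some pair is behind.* Take the direction of counter $l$. Every pair contributes a nonnegative amount to $E$, because $w''(z_l)=2$. The pair that is behind contributes at least $2\delta^2$. For large $M_0$, (8) gives the claim.

Now suppose that no pair is behind. By the bounds in the proof of Lemma 2, $\|\nabla F\|\le R$ and $|F|\le R^2$ at $x$. We can therefore choose $(s,k)$ in the index set with
$$s\le\|\nabla F\|\le2s,\qquad1\le\tau_{s,k}\le2 .$$
Then $\omega_s=1$. Write $y=y_{l,s,k}$.

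*Case 4: $|y|\le2$.* Take the direction of this key. We have $p(\tau_{s,k})=1$ and $p(\tau_{s,k}+4)=0$. Hence $E\ge a(\tau_{s,k})\beta''(y)+2\delta\ge2\delta$, and (8) gives the claim.

*Case 5: $|y|>2$.* Take $e=\nabla F(x)/\|\nabla F(x)\|$. The lower bound on $\phi_L''$ gives $\partial_e^2F\le O(1/M_0)$. Since Case 1 fails, every $w''(q_j)\ge0$, so $\partial_e^2\mathcal L\ge-O(1/M)$.

In $\partial_e^2\mathcal R$, a term is $O(1/\delta)$ unless it contains $(\partial_e\tau)^2$. Since $\partial_\tau^2K=a''\beta+O(\delta)$,
$$
\partial_e^2\mathcal R=\sum_{s',k'}\omega_{s'}\,a''(\tau_{s',k'})\,\beta(y_{l,s',k'})\,\frac{\|\nabla F\|^2}{\delta^2s'^2}+O(1/\delta).
$$
The chosen pair contributes at least $6/\delta^2$.

A negative term requires $-3<\tau_{s',k'}<-2$ and $|y_{l,s',k'}|>1$. As no pair is behind, such a term has $\omega_{s'}<\delta$, and so it is $O(1/\delta)$. Thus $\partial_e^2\mathcal R\ge\delta^{-2}$, and
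$$\partial_e^2\hat f\le O(1/M_0)-\kappa\delta^{-2}\le-\kappa\delta^2.\qquad∎$$

### A.3 Samples or climbs

**Proof of Lemma 4.**

*The distribution.* A GOE matrix is a symmetric $D\times D$ matrix with density proportional to $\exp(-D\|Z\|_F^2/4)$. It satisfies $\Pr[\|Z\|>3]\le2e^{-D/4}$ [16, Theorem II.11]. Take independent GOE matrices $Z_{ij}$ and put
$$W_{ij}=Z_{ij}-\frac1n\sum_{i'}Z_{i'j}.$$
Each $W_{ij}$ is distributed as $\sqrt{1-1/n}$ times a GOE matrix. A union bound proves the claim about their norms.

Put
$$m=\lfloor b_0/2\rfloor,\qquad\nu=\frac m{1-m/n}\le b_0,\qquad\alpha=\eta/\sqrt{b_0}.$$
Draw the hidden vectors independently of each other and of the matrices, on the shell $1\le\|u\|\le2$. Keys and counters have density proportional to $\exp(-D\|u\|^2/4)$. Track vectors have density proportional to
$$\exp\big(-D\|u\|^2/4+D\nu\alpha^2\|u\|^4/4\big).\tag{9}$$

*Finding and exposing.* Fix the algorithm's random seed, and treat its output as one more query point. A query at $x$ *finds* a hidden vector if $\|x\|\le2R$ and that vector's coordinate has absolute value at least $1/2$. A vector is *exposed* as follows:

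- key $(l,s,k)$, by a derivative query at a point where $\chi\Gamma_l\,p(\tau_{s,k})\ne0$;
- counter $l$, by a derivative query at a point where $\chi\Gamma_l\,p(\tau_{s,k}+4)\,\theta(2|y_{l,s,k}|-1)\ne0$ for some $(s,k)$;
- track vector $j$, by the $(m+1)$-th sample taken at points where $\chi\Psi_j\ne0$.

Call a vector *premature* if some query finds it and no earlier query has exposed it. We show that this is unlikely.

*What the answers reveal.* Fix a hidden vector $u$. Condition on all other hidden vectors and on all matrices, except on $(W_{ij})_i$ when $u=u_j$. Consider the queries made before $u$ is first found or exposed. At points with $\|x\|>2R$, every component equals $P$ locally. At the other points, the coordinate of $u$ has absolute value below $1/2$.

Near such a point, $F$ and all gates are independent of $u$. Hence so are all $\omega_s$ and $\tau_{s,k}$.

If $u$ is a key or a counter, it enters only through its squared coordinate, multiplied by a coefficient. At a derivative query that does not expose $u$, this coefficient vanishes with its derivatives. So every answer is determined by the coordinate of $u$ at the query point.

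If $u=u_j$, put $Y_i=W_{ij}+\alpha uu^T$. The only term of $\hat f$ involving $u$ is $-\eta\chi\Psi_jq_j^2$. In $\hat f_i$, the vector $u$ and the matrix $W_{ij}$ enter only through
$$-\sqrt{b_0}\,\chi\Psi_j\,x^{(j)T}Y_ix^{(j)} .$$
So the answers are determined by the coordinates of $u$ and at most $m$ of the matrices $Y_i$. Given $u$, these matrices are exchangeable. Without changing the joint law, we may answer the successive new indices using $Y_1,\dots,Y_m$. We now condition on these matrices too.

*The conditional law of $u$.* Suppose that $u$ is a track vector and $m\ge1$. Put $\bar Y=\frac1m\sum_{i\le m}Y_i$. Since $1/m-1/n=1/\nu$, we can write
$$\bar Y=\alpha uu^T+Z/\sqrt\nu,$$
where $Z$ is GOE and independent of $u$. The differences $Y_i-\bar Y$ are independent of $(u,\bar Y)$.

The likelihood of $u$ is thus proportional to $\exp(-D\nu\|\bar Y-\alpha uu^T\|_F^2/4)$. Its quartic term cancels the one in (9). The conditional law of $u$ is therefore $N(0,\Sigma)$ restricted to the shell, where
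$$\Sigma=\frac2D\,(I-2\nu\alpha\bar Y)^{-1},$$
provided the matrix in parentheses is positive definite. Except with probability $2e^{-D/4}$, we have $\|Z\|\le3$, and then $\|2\nu\alpha\bar Y\|\le8\eta^2+6\eta\le1/4$. In that event,
$$\frac8{5D}I\preceq\Sigma\preceq\frac8{3D}I .$$
For keys and counters, and for track vectors when $m=0$, the same description holds with $\Sigma=(2/D)I$.

For large $D$, the shell has probability at least $1/2$ under $N(0,\Sigma)$. So the conditional law of $u$ is at most twice this Gaussian law.

*Adaptive measurements.* Until $u$ is found or exposed, the run can be simulated from measurements $\langle u,v_t\rangle$. There are at most $Q+1$ of them, each has $\|v_t\|\le2R$, and each $v_t$ is determined by the earlier measurements. If $u$ is premature, some measurement has absolute value at least $1/2$.

Under the Gaussian law, write $u=\Sigma^{1/2}\xi$ with $\xi$ standard normal. Apply Gram–Schmidt to the vectors $\Sigma^{1/2}v_t$. Each new coefficient of $\xi$ is standard normal given the earlier ones. So the projection $\Pi\xi$ onto their span satisfies $\mathbb E\|\Pi\xi\|^2\le Q+1$. Moreover,
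$$\langle u,v_t\rangle^2\le4R^2\|\Sigma\|\,\|\Pi\xi\|^2\quad\text{for every }t .$$
By Markov's inequality, $u$ is premature with probability at most $200R^2Q/D+2e^{-D/4}$.

There are $O(R^5/\delta)$ hidden vectors. For large $C_1$, none is premature with probability at least $39/40$. Assume this from now on.

*Claim 1.* If $u_j$ is found, then $m+1$ samples were taken at points where $\chi\Psi_j\ne0$. For $j>1$, these points have $|q_{j-1}|>5M/2$, so they find $u_{j-1}$. The sets $\{\Psi_j\ne0\}$ are disjoint. By induction, finding $u_T$ requires at least $(m+1)T\ge b_0T/2$ samples.

*Claim 2.* Suppose that counter $l$ is found. Let $x_{t_l'}$ be the first iterate that exposes it. For some $(s,k)$, this iterate has $\tau_{s,k}<-1$ and finds key $(l,s,k)$. That key was therefore exposed at an earlier iterate $x_{t_l}$, where $\tau_{s,k}>0$ and $\chi\Gamma_l\ne0$. Hence
$$F(x_{t_l'})-F(x_{t_l})>\delta s\ge\delta/8 .$$
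By Lemma 2, $(t_l,t_l')$ is a $(\delta/16)$-climb of $\hat f$.

If $l>1$, then $\Gamma_l(x_{t_l})\ne0$ shows that $x_{t_l}$ finds counter $l-1$. That counter was exposed earlier still, so $t_{l-1}'<t_l$. Induction from $l=T'$ gives $T'$ disjoint climbs. ∎

### A.4 Worst-case lower bound

**Proof of Theorem 5.** From here on, $\delta$ and $M_0$ are fixed and are absorbed into absolute constants. Let $c_1>0$ be small. We use two choices of parameters.

For (a), take
$$b_0=\lfloor\min\{n,c_1\epsilon^{-2}\}\rfloor,\qquad M=\sqrt{b_0/H}.$$
We may assume $M\ge M_0$. Otherwise $b/H=O(1)$, and (a) follows from (b) after decreasing $c$. For (b), take $b_0=1$, $H=1$ and $M=M_0$.

In both cases, for small $\epsilon$,
$$b_0\le c_1\epsilon^{-2},\qquad\sqrt{b_0}/M\le\sqrt H,\qquad M\sqrt H\le M_0\sqrt{b_0}.$$
Define
$$
\mu=\frac{2\epsilon}{\delta^7},\qquad r=2C_0\mu\sqrt H,\qquad T=\Big\lfloor\frac1{2C_0\mu r^2M}\Big\rfloor,\qquad R=\frac{3M}{\mu r},
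$$
and put $f_i(x)=\mu r^2\hat f_i(x/r)$.

Since $\mu r^2M=O(\epsilon^3b_0)=O(\epsilon)$, we have $T\ge1$. Consequently,
$$T\asymp\frac1{\epsilon^3HM},\qquad T'\asymp\frac1{\epsilon^3H}.\tag{10}$$
Also $R/(M\sqrt{TM})\ge3/\sqrt\mu\ge M_0$, so the parameters are admissible. Since $R=O(\epsilon^{-3})$, the assumed dimension leaves room for all the blocks required by Lemma 4.

Suppose that all $\|W_{ij}\|\le3$. Using $\mu r\lambda R=1/4$, Lemma 2 gives
$$
f(0)-\inf f_i\le\tfrac12+O(\epsilon^3b_0^{3/2}),\qquad\|\nabla f_i\|\le\tfrac12+O(\epsilon^2b_0),
$$
$$
\|\nabla^2f_i\|=O(\epsilon\sqrt{b_0}),\qquad\|\nabla^3f_i\|\le C_0(1+\sqrt H)\mu/r\le1 .
$$
For small $c_1$, Assumptions 1 and 2 hold.

By Lemma 3, a point $x$ with $\|x/r\|\ge R$ has $\|\nabla f(x)\|\ge1/8$. Any other point has $\lambda_{\min}(\nabla^2f(x))\le-2\epsilon$, unless $|q_T|\ge1/2$ or $|z_{T'}|\ge1/2$ at $x/r$.

Therefore, on the event of Lemma 4, a run that outputs an $\epsilon$-SOSP either uses at least $b_0T/2$ samples or makes $T'$ disjoint climbs. Each of these climbs has height greater than
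$$\mu r^2\delta/16\ge\epsilon^3H.$$

For (a), $\epsilon^3H=h+\epsilon^3$, and (10) gives $b_0T\asymp\epsilon^{-3}\sqrt{b/H}$ and $T'\asymp1/(h+\epsilon^3)$. For (b), both alternatives require $\Omega(\epsilon^{-3})$ samples, because every iterate costs a sample.

The event of Lemma 4 fails with probability at most $1/40$. Conditional on all $\|W_{ij}\|\le3$, it fails with probability at most $1/20$. Hence some fixed instance satisfies Assumptions 1 and 2 and has failure probability at most $1/20$ over the algorithm's seed. This proves both parts. ∎
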